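\documentclass[10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{The Number of Linear Regions in Local Areas of Trained Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of linear regions near an input measures how complex a ReLU network is at that input. Zhu, Lin and Tang gave an exponential upper bound for this number, observed larger values around training points, and proposed searching for the balls that contain the most regions. Polynomial estimates are known for random parameters, but their proofs use independence that is lost in training. In this paper we count the local regions of the trained network itself. We fix an arbitrary finite data set in dimension $d\ge2$ and train a network of width $m$, with at least two hidden layers, by gradient descent or mini-batch SGD in the neural tangent scaling. With high probability, every ball of radius $r$ away from the data meets $(1+mr)^d$ linear regions, up to logarithmic factors, after every epoch of a bounded training period. A ball centered at a training point meets at least $m^{(d-1)/2}(1+mr)$ regions, up to such factors, down to a radius set by the step size. Hence the small balls with the most regions are located at the training data. The proof rests on an exact rotation symmetry of the training dynamics, which recovers independent randomness from trained weights.
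\end{abstract}

\maketitle

\section{Introduction}

A ReLU network divides its input space into linear regions, and their number is a standard measure of its expressivity (\cite{montufar,serra}). Zhu, Lin and Tang \cite{zlt} argued that for questions of security the relevant count is local. They bounded the number of regions in a ball by $2^C$, where $C$ counts the neurons whose sign they cannot certify there, and they tracked this bound during training. Their experiments suggested that balls around training points contain more regions than other balls. They ended by proposing a search for the balls with the most regions, in the hope that these would reveal backdoor triggers or adversarial examples.

This leaves two questions. How many regions does a trained network really have in a given ball? Where is that number largest? We answer the first for balls away from the data, and the second for small balls, in wide deep networks.

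{\bf Trained networks.} Hanin and Rolnick \cite{hr2} showed that a random network with $O(m)$ neurons has on average $O(m^d)$ regions per unit volume, far fewer than the worst case. The typical region then has diameter about $1/m$. Even in the neural tangent regime, training moves the boundaries by about $m^{-1/2}$, which is $\sqrt m$ times as much. The regions of the trained network are therefore not perturbations of the initial ones, and they must be counted afresh.

{\bf Backdoor triggers and adversarial examples.} Our bounds hold for all balls at once, so they apply to inputs chosen after looking at the network. Every training sample, including a poisoned one, is surrounded by polynomially more regions than an ordinary input. An adversarial or triggered input at a fixed distance from the training set has the ordinary count, up to logarithmic factors.

{\bf Contributions.} The following statements hold up to powers of $\log m$, for fixed data, depth and training time.
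\begin{itemize}
\item Every ball of radius $r$ at a fixed distance from the training set meets $(1+mr)^d$ regions, whatever the depth (Theorem \ref{thm:main}(a),(b)). All layers are trained, and no noise is added to the result. With two hidden layers, the whole input domain contains $m^d$ regions (Corollary \ref{cor:global}).
\item With step size $\gamma$, a ball of radius $r\ge\gamma m^{-1/2}$ around any training point meets at least $m^{(d-1)/2}(1+mr)$ regions (Theorem \ref{thm:main}(c)). For small steps and $r=1/m$, this is $m^{(d-1)/2}$, against a polylogarithmic number away from the data.
\item For such radii that are polynomially smaller than $m^{-1/2}$, every ball with the maximal number of regions lies within a polynomially small distance of a training point (Corollary \ref{cor:max}).
\end{itemize}

\section{Related work}

The worst-case number of regions of a network with $L$ hidden layers of width $m$ has order $m^{Ld}$ (\cite{montufar,serra}), and exact counting is computationally hard (\cite{stargalla}). The average-case bounds of Hanin and Rolnick \cite{hr1,hr2} assume that the biases have a bounded conditional density given the weights. They verified this at initialization, and studied training by experiment. \"Ozkan and Hirsch \cite{ozkan} recently obtained Kac--Rice formulas for Gaussian networks. For trained networks, Humayun et al.\ \cite{humayun} measured the density of boundaries near the data, and Patel and Mont\'ufar \cite{patel} analyzed a smoothed version of this density. We know of no earlier matching bounds on the local number of regions of a trained deep network.

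That training samples can attract the kinks of a shallow network was shown by Maennel et al.\ \cite{maennel} and Williams et al.\ \cite{williams}, for small or adaptive initializations. Proposition \ref{prop:pin} uses the same mechanism in the kernel regime of a deep network.

Several of our tools are known. We use the neural tangent scaling of \cite{jacot} and the arc-cosine kernel of \cite{cho}. Treating changed activations as a sparse perturbation follows Allen-Zhu, Li and Song \cite{als}. Lemma \ref{lem:signal} uses Gaussian conditioning as in \cite{bolthausen,yang}. Continuous symmetries of layers that act linearly are also well known (see \cite{zhao}). The new step is to use such a symmetry to resample a trained ReLU network.

\section{An Overview of Our Approach}

It is not enough to know that the parameters stay close to their initial values. A change of the first-layer biases of Euclidean norm $o(1)$ can move $m^{0.6}$ boundaries onto any prescribed point. We must show that training does not do this away from the data.

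Call a neuron {\em quiet} if its sign at each training point never changes. Suppose that two quiet neurons of one layer have the same signs. On each training point they are both on or both off, so the ReLU acts on the pair as a scalar. Rotate their incoming weights, and their outgoing weights, by an angle that preserves these signs. The whole training run is then rotated by the same angle. Since the Gaussian initialization is invariant under rotations, the angle is still uniformly distributed on its allowed arc {\em after} training, independently for disjoint pairs. Turning the angle sweeps a boundary across the input space. This shows that quiet boundaries neither cluster nor leave gaps, down to the scale $1/m$.

The other neurons start within about $m^{-1/2}$ of switching at a training point. Only a polylogarithmic number of them can also be near switching at a distant point. So a ball of radius $1/m$ away from the data meets few boundaries, and hence few regions. Larger balls are covered by such balls.

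At a training point $x_i$ the picture is different. In a deep network, the signals that different samples send back to a first-layer neuron form a nondegenerate Gaussian vector. For some neurons, $x_i$ pushes the pre-activation at $x_i$ down whenever it is positive, while the other samples push it weakly up. About $\sqrt m$ boundaries are trapped at $x_i$ in this way. They cut a small ball into $m^{(d-1)/2}$ sectors, and the quiet boundaries cut these into short pieces.

\section{Bounding the local number of linear regions after training}

\subsection{Setting and main theorem}

Fix $d\ge2$, $L\ge2$, distinct points $x_1,\dots,x_n$ in the open unit ball $\Omega\subset\R^d$, labels $y_k\in\{-1,1\}$, and numbers $0<t_0\le T$ and $\beta_0>0$. Constants $c,C>0$ may depend on these, but not on the width $m$, which is large. Put $\Lambda=\log m$.

With $\bar x=(x,1)$, the network is
\[
z^1(x)=W^1\bar x,\qquad z^\ell(x)=M^\ell h^{\ell-1}(x)+b^\ell\quad(2\le\ell\le L),\qquad f(x)=\frac{a^\top h^L(x)}{\sqrt m}.
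\]
Here $z^\ell\in\R^m$, $h^\ell=\max(z^\ell,0)$ and $M^\ell=\sqrt{2/m}\,W^\ell$. The parameter $\theta$ consists of all $W^\ell$, $b^\ell$ and $a$. At the initial value $\theta_0$, the entries of the $W^\ell$ and of $a$ are independent standard Gaussians, and $b^\ell=0$. We write $w_j\in\R^d$ for the gradient of the affine function $z_j^1$.

The {\em gate} $D^\ell(x)$ is the diagonal matrix with entries $\mathbf 1(z^\ell_j(x)>0)$. Backpropagation is given by
\[
\delta^L=a,\qquad g^\ell=D^\ell\delta^\ell,\qquad \delta^{\ell-1}=(M^\ell)^\top g^\ell .
\]
The gradients of $\sqrt m f$ with respect to $W^1$, $W^\ell$, $b^\ell$ and $a$ are, respectively,
\begin{equation}\label{eq:grad}
g^1\bar x^\top,\qquad \sqrt{2/m}\;g^\ell(h^{\ell-1})^\top,\qquad g^\ell,\qquad h^L .
\end{equation}

We train on the logistic loss with a step size $\gamma\in[m^{-\beta_0},1]$. Each epoch splits the samples into mini-batches, and each mini-batch $\mathcal B$ gives one step
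\[
\theta\leftarrow\theta+\gamma\sum_{k\in\mathcal B}\alpha_k(\theta)\nabla_\theta f(x_k;\theta),\qquad
\alpha_k(\theta)=\frac{y_k}{n\,(1+e^{y_kf(x_k;\theta)})}.
\]
The splits and their order are arbitrary but independent of $\theta_0$, and we condition on them. A single batch gives gradient descent. A {\em time} is a number $t=p\gamma\le T$ with $p$ a nonnegative integer, and $\theta_t$ is the parameter after $p$ epochs. An {\em iterate} is $\theta_0$ or the parameter after any step of these epochs.

Let $B_r(x)$ be the open ball of radius $r$ around $x$, intersected with $\Omega$. As in \cite{zlt}, we identify linear regions with activation patterns. Thus $N_t(B)$ is the number of values that $(D^1,\dots,D^L)$ takes, at $\theta_t$, on nonempty open subsets of $B$. Finally, put
\[
\rho(x)=\max\Big\{m^{-1/2},\ \min_k\|x-x_k\|\Big\},\qquad \rho(B)=\inf_{x\in B}\rho(x).
\]

\begin{theorem}\label{thm:main}
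There is a constant $A$ such that the following holds with probability $1-o(1)$ as $m\to\infty$. For every time $t$ and every ball $B=B_r(x)$ with $x\in\Omega$ and $0<r\le1$:
\begin{enumerate}
\item[(a)] $N_t(B)\le\Lambda^A\,\big(mr+1/\rho(B)\big)^d\,\rho(B)^{-(L-1)d}$;
\item[(b)] $N_t(B)\ge\Lambda^{-A}(1+mr)^d$;
\item[(c)] if $x$ is a training point, $t\ge t_0$ and $r\ge\Lambda^A\gamma m^{-1/2}$, then
\[N_t(B)\ge\Lambda^{-A}\,m^{(d-1)/2}\,(1+mr).\]
\end{enumerate}
\end{theorem}

We write $\tO(u)$ for a quantity of absolute value at most $\Lambda^Cu$. An event holds {\em with overwhelming probability} (w.o.p.) if its failure probability is smaller than every power of $1/m$. We freely intersect polynomially many such events; note that there are only polynomially many iterates. The theorem follows from three propositions about the boundaries.

\begin{prop}\label{prop:few}
W.o.p., for all times $t$, all $x\in\Omega$ and all $r>0$, the number of neurons in all layers whose pre-activation at $\theta_t$ vanishes somewhere in $B_r(x)$ is $\tO(mr+1/\rho(x))$.
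\end{prop}

\begin{prop}\label{prop:small}
W.o.p., at every time $t$, any two points of $\Omega$ at distance at least $\Lambda^5/m$ are strictly separated by the hyperplane of a first-layer neuron.
\end{prop}

\begin{prop}\label{prop:pin}
Let $e_1,\dots,e_d$ be the standard basis. With probability $1-o(1)$, for all times $t\ge t_0$, all $i\le n$ and all $q\le d$, at least $c\sqrt m\,\Lambda^{-2n}$ first-layer neurons satisfy
\[
\|w_j-e_q\|\le\frac1{10d}\quad\text{and}\quad z^1_j(x_i)=\tO(\gamma m^{-1/2})\qquad\text{at }\theta_t .
\]
\end{prop}

\subsection{The network at initialization}

In this subsection everything is evaluated at $\theta_0$. Fix an $m^{-2}$-net $X\subset\Omega$ of polynomial size that contains the training points. Put $\phi^1(x)=\bar x$ and $\phi^\ell(x)=\sqrt{2/m}\,h^{\ell-1}(x)$. Given the lower layers, the functions $z_j^\ell=\langle W^\ell_j,\phi^\ell\rangle$ are independent Gaussian processes with the same law. Standard Gaussian concentration gives, w.o.p.\ for all $x\in X$,
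\begin{equation}\label{eq:norms}
\|M^\ell\|\le C,\qquad \|W^1\|+\|a\|\le C\sqrt m,\qquad \tfrac12\le\|\phi^\ell(x)\|\le2,\qquad \|z^\ell(x)\|_\infty\le\Lambda .
\end{equation}

By Bernstein's inequality and the formula of \cite{cho}, the matrix of cosines of the vectors $\phi^\ell(x_k)$ is $\Sigma^\ell+o(1)$ w.o.p. Here $\Sigma^1$ is the matrix of cosines of the $\bar x_k$, and $\Sigma^{\ell+1}=\kappa(\Sigma^\ell)$ entrywise, with
\[
\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},\qquad \kappa'(u)=\frac12+\frac{\arcsin u}{\pi}.
\]
The off-diagonal entries of $\Sigma^\ell$ lie in $[0,1)$. Its entrywise powers are therefore positive semidefinite matrices that tend to $I$. Both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients, infinitely many of them positive. Hence $\kappa(\Sigma^\ell)$ and $\kappa'(\Sigma^\ell)$ are positive definite.

\begin{lemma}\label{lem:init}
There is a constant $\mu>0$ such that w.o.p., for all $\ell$, $k$, $x\in X$ and $\eta>0$:
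\begin{enumerate}
\item[(i)] $|z_j^\ell(x)|\le\eta$ for at most $\tO(1+m\eta)$ indices $j$;
\item[(ii)] if $x\ne x_k$, then $\max(|z_j^\ell(x)|,|z_j^\ell(x_k)|)\le\eta$ for at most $\tO(1+m\eta^2/\|x-x_k\|)$ indices $j$;
\item[(iii)] every $j$ has a {\em partner} $j'\in\{j+1,\dots,j+\lceil\Lambda^2\rceil\}$, with indices modulo $m$, such that $z^\ell_{j'}$ has the same signs as $z_j^\ell$ on the training points, and $|z^\ell_{j'}|\ge2\mu$ on $\{x,x_1,\dots,x_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat dyadic $\eta\in[1/m,m]$. Part (i) is Chernoff's bound. So is (ii), once we know that the angle $\vartheta\in[0,\pi/2]$ between $\phi^\ell(x)$ and $\phi^\ell(x_k)$ satisfies $\sin\vartheta\ge c\|x-x_k\|$.

This holds for $\ell=1$. For the induction step, scale the two vectors to unit length. The pre-activations of a neuron are then $Z$ and $Z'=Z\cos\vartheta+Y\sin\vartheta$, with $Z,Y$ independent standard Gaussians. W.o.p., at least $cm$ neurons have $Z\in[1,2]$, $Y\in[0,1]$, and at least $cm$ have $Z\in[1,2]$, $Y\ge4$. In both groups $Z,Z'\ge0$, and the ratios $Z'/Z$ in the two groups are at least $\sin\vartheta$ apart. So one output vector is at distance at least $c\sqrt m\sin\vartheta$ from every multiple of the other. Both have norm at most $C\sqrt m$, so the sine decreases by at most a constant factor.

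For (iii), every sign vector on the training points that has positive probability has probability at least some constant $p_0>0$. For $\ell=1$ this is clear, and for $\ell\ge2$ it holds because $\Sigma^\ell$ is positive definite. Given the lower layers and neuron $j$, each candidate is thus a partner independently, with probability at least $p_0-C\mu\ge p_0/2$.
\end{proof}

\begin{lemma}\label{lem:signal}
On an enlarged probability space there are vectors $\xi_1,\dots,\xi_m\in\R^n$ and a $\sigma$-field $\mathcal F$ with the following properties. The matrix $W^1$ is $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_j$ are independent centered Gaussians with a common covariance. W.o.p.\ this covariance has its eigenvalues in $[c,C]$, and
\[\sum_{j,k}\big(\delta_j^1(x_k)-\xi_{jk}\big)^2=\tO(1).\]
\end{lemma}

\begin{proof}
Let $\ell<L$, and let $P$ be the orthogonal projection onto the span of the $h^\ell(x_k)$. Let $\mathcal F_\ell$ be generated by $W^{\ell+1}P$ and all parameters other than $W^{\ell+1}$. All gates at the training points, and the vectors $g^{\ell+1}(x_k)$, are $\mathcal F_\ell$-measurable. If $\widetilde W$ is an independent copy of $W^{\ell+1}$, then $\widehat W=\widetilde WP+W^{\ell+1}(I-P)$ is a standard Gaussian matrix independent of $\mathcal F_\ell$.

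Put $\widehat\delta^\ell(x_k)=\sqrt{2/m}\,\widehat W^\top g^{\ell+1}(x_k)$. Given $\mathcal F_\ell$, the vectors $(\widehat\delta_j^\ell(x_k))_{k\le n}$ are independent centered Gaussians with covariance
\[\Pi^\ell_{ik}=\tfrac2m\langle g^{\ell+1}(x_i),g^{\ell+1}(x_k)\rangle .\]
The difference
\[\delta^\ell(x_k)-\widehat\delta^\ell(x_k)=\sqrt{2/m}\,P(W^{\ell+1}-\widetilde W)^\top g^{\ell+1}(x_k)\]
equals $Ha$, where $H$ is independent of $a$, has rank at most $n$, and has norm at most $C$ w.o.p. So the difference has norm $\tO(1)$ w.o.p.

W.o.p., the fraction of neurons of layer $\ell$ that are active at both $x_i$ and $x_k$ is $\frac12\kappa'(\Sigma^\ell_{ik})+o(1)$. Bernstein's inequality, given $\mathcal F_\ell$, now yields
\[\Pi_{ik}^{\ell-1}=\kappa'(\Sigma^\ell_{ik})\,\Pi^\ell_{ik}+o(1)\qquad(2\le\ell<L).\]
The same holds for $\ell=L$ with $\Pi^L_{ik}=1$, since $\delta^L=a$ is independent of the gates. Thus $\Pi^1$ is within $o(1)$ of the entrywise product of $\kappa'(\Sigma^2),\dots,\kappa'(\Sigma^L)$, which is positive definite by the Schur product theorem. Take $\mathcal F=\mathcal F_1$ and $\xi_{jk}=\widehat\delta^1_j(x_k)$.
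\end{proof}

\subsection{The motion of the neurons}

Put $J^{\ell,\ell}=I$, and for $p<\ell$ put
\[J^{\ell,p}(x)=M^\ell D^{\ell-1}(x)M^{\ell-1}\cdots M^{p+1}D^p(x).\]
A {\em word} is one of the following vectors, evaluated at $\theta_0$, with $x\in X$:
\begin{equation}\label{eq:words}
\delta^\ell(x_k),\qquad J^{\ell,p}(x)J^{\ell,p}(x_k)^\top D^\ell(x_k)\delta^\ell(x_k),\qquad J^{\ell,1}(x)W^1(e_q,0)^\top .
\end{equation}
We expand it as $Y_1\cdots Y_\nu v$. Each $Y_i$ is a gate, a matrix $M^{p}$ or its transpose, and $v$ is $a$ or a column of $W^1$. An {\em $s$-perturbation} $Y_1'\cdots Y_\nu'v'$ flips at most $s$ diagonal entries of each gate, changes every other $Y_i$ by $O(m^{-1/2})$ in operator norm, and changes $v$ by $O(1)$ in Euclidean norm. It may depend on $\theta_0$ in any way. Let $\|u\|_{(s)}$ be the largest Euclidean norm of a restriction of $u$ to at most $s$ coordinates.

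\begin{lemma}\label{lem:words}
W.o.p.\ the following holds for every word $V$, every $s\in[\sqrt m,m]$ and every $s$-perturbation $V'$ of $V$. We have $\|V\|_\infty=\tO(1)$, and
\[
V'-V=U+E,\qquad \|U\|_\infty=\tO(1),\qquad \|E\|_{(s)}=\tO(s/\sqrt m).
\]
For the first and third kinds of word in \eqref{eq:words}, $U=0$.
\end{lemma}

\begin{proof}
First, every suffix $Y_i\cdots Y_\nu v$ has sup norm $\tO(1)$ w.o.p. If $v=a$, its coordinates are centered Gaussians of bounded variance given the hidden weights. Otherwise it is, up to a gate, a column of $W^1$ or a vector $M^pu$, where $u$ is independent of $M^p$ and $\|u\|\le C\sqrt m$.

Next consider a prefix $Y_1\cdots Y_{i-1}$ such that $Y_i$ is a gate, of layer $\ell'$ say.
\begin{itemize}
\item If $\ell'<\ell$, the prefix is $M^\ell H$. Put $\tau=0$.
\item If $\ell'>\ell$, the prefix is $H(M^{\ell'})^\top$. Put $\tau=0$.
\item If $\ell'=\ell$, the word is of the second kind and the prefix is $I$ or $M^\ell H(M^\ell)^\top$. Put $\tau=1$ or $\tau=2\operatorname{tr}(H)/m$, respectively.
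\end{itemize}
In each case $H$ depends only on the layers below the displayed matrix, and $\|H\|\le C$ w.o.p. Write the prefix as $\tau I+Q$. For fixed unit vectors $u,u'$, and given $H$ with $\|H\|\le C$,
\[\Pr\big(|u^\top Qu'|>\lambda\big)\le2\exp\big(-cm\min(\lambda^2,\lambda)\big).\]
In the first two cases this is a Gaussian tail bound. In the third it follows from the Hanson--Wright inequality \cite{rv}, which for a standard Gaussian vector $g$ states
\[\Pr\big(|g^\top Kg-\operatorname{tr}K|>\lambda\big)\le2\exp\big(-c\min(\lambda^2/\|K\|_F^2,\ \lambda/\|K\|)\big);\]
we apply it with $K=\frac2m(uu'^\top)\otimes H$. We may assume that $s$ is an integer. Take $\lambda=\Lambda^2\sqrt{s/m}$ and a union bound over $1/4$-nets of the unit vectors on all supports of size $s$. There are $e^{O(s\Lambda)}$ pairs of net vectors. Hence w.o.p.\ every $s\times s$ submatrix of $Q$ has norm $\tO(\sqrt{s/m})$.

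The rest is deterministic. We telescope in two ways:
\begin{align}
V'-V&=Y_1'\cdots Y_\nu'(v'-v)+\sum_iY_1'\cdots Y_{i-1}'(Y_i'-Y_i)Y_{i+1}\cdots Y_\nu v,\label{eq:tel1}\\
V'-V&=Y_1\cdots Y_\nu(v'-v)+\sum_iY_1\cdots Y_{i-1}(Y_i'-Y_i)Y_{i+1}'\cdots Y_\nu'v'.\label{eq:tel2}
\end{align}
In both identities, every term that does not come from a gate has norm $O(1)$. By the bound on suffixes, the gate terms in \eqref{eq:tel1} have norm $\tO(\sqrt s)$. The same argument shows that each perturbed suffix is within $\tO(\sqrt s)$ of the original suffix. So in a gate term of \eqref{eq:tel2}, the vector $(Y_i'-Y_i)Y_{i+1}'\cdots Y_\nu'v'$ has at most $s$ nonzero entries and norm $\tO(\sqrt s)$. Its image under $Q$ has $\|\cdot\|_{(s)}$-norm $\tO(s/\sqrt m)$.

This proves the lemma for the first and third kinds. For the second kind there remains the term $\tau(D'-D)\delta'$, where $D=D^\ell(x_k)$, $\delta=\delta^\ell(x_k)$ and $|\tau|\le C$. Put $U=\tau(D'-D)\delta$. The remainder $\tau(D'-D)(\delta'-\delta)$ goes into $E$, by the result for the first kind.
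\end{proof}

\begin{lemma}\label{lem:motion}
W.o.p., for every iterate $\theta$ and all $\ell,j,k$:
\begin{enumerate}
\item[(i)] $z^\ell_j(x;\theta)-z_j^\ell(x;\theta_0)=\tO(m^{-1/2})$ for all $x\in\Omega$;
\item[(ii)] $z_j^\ell(\cdot\,;\theta)$ is $\tO(1)$-Lipschitz on $\Omega$;
\item[(iii)] $\|\delta^1(x_k;\theta)\|_\infty=\tO(1)$ and $\|\delta^1(x_k;\theta)-(\xi_{jk})_{j\le m}\|_{(\sqrt m)}=\tO(1)$;
\item[(iv)] $c\le\alpha_k(\theta)/\alpha_k(\theta_0)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:norms}, $\|\nabla_\theta f\|\le C$ as long as $\|\theta-\theta_0\|\le\sqrt m$. By induction, each epoch moves $\theta$ by at most $C\gamma$, and $\|\theta-\theta_0\|\le C$ throughout. Hence $f(x)$ changes by $O(1)$, and $z^\ell(x)$ changes by $O(1)$ in Euclidean norm. Since $\log|\alpha_k|$ is a $1$-Lipschitz function of $f(x_k)$, we obtain (iv).

Interpolate the steps linearly, giving the step on $\mathcal B$ the duration $\gamma|\mathcal B|/n$. During a step that starts at $\theta'$, the chain rule gives, almost everywhere,
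\begin{equation}\label{eq:velocity}
\sqrt m\,\dot z^\ell(x)=\frac n{|\mathcal B|}\sum_{k\in\mathcal B}\alpha_k(\theta')\sum_{p\le\ell}G_k^p\,J^{\ell,p}(x;\theta)\,g^p(x_k;\theta').
\end{equation}
The coefficients $G_k^1=\langle\bar x,\bar x_k\rangle$ and $G_k^p=1+\frac2m\langle h^{p-1}(x;\theta),h^{p-1}(x_k;\theta')\rangle$ are bounded. Also $g^p=(J^{\ell,p})^\top D^\ell\delta^\ell$. Suppose that along the whole path at most $s$ entries of each gate, at each point of $X$, differ from their initial values. For $x\in X$, the right side of \eqref{eq:velocity} is then a bounded combination of $s$-perturbations of words. Integrating Lemma \ref{lem:words} gives, along the whole path,
\begin{equation}\label{eq:boot}
\sqrt m\,\big(z^\ell(x;\theta)-z^\ell(x;\theta_0)\big)=U+E,\qquad\|U\|_\infty=\tO(1),\qquad\|E\|_{(s)}=\tO(s/\sqrt m).
\end{equation}

We use this twice. At most $O(m^{2/3})$ coordinates of $z^\ell(x)$ have moved by more than $m^{-1/3}$. By Lemma \ref{lem:init}(i), at most $\tO(m^{2/3})$ start within $m^{-1/3}$ of zero. So \eqref{eq:boot} holds with $s=\Lambda^Cm^{2/3}$. Then $\|E\|_{(s)}=\tO(m^{1/6})$, and at most $\tO(m^{1/3})$ coordinates of $E$ exceed $1$ in absolute value. All other coordinates of $z^\ell(x)$ have moved by $\tO(m^{-1/2})$. By Lemma \ref{lem:init}(i) again, \eqref{eq:boot} holds with $s=\Lambda^C\sqrt m$. Now $\|E\|_\infty=\tO(1)$, which proves (i) on $X$. It extends to $\Omega$ because $x\mapsto z^\ell(x)$ is $C\sqrt m$-Lipschitz.

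By (i) and Lemma \ref{lem:init}(i), the gates at any $x\in\Omega$ and any iterate differ in $\tO(\sqrt m)$ entries from the initial gates at the nearest net point. Apply Lemma \ref{lem:words} with $s=\Lambda^C\sqrt m$. Words of the third kind bound the partial derivatives of $z^\ell$ almost everywhere, which gives (ii). Words of the first kind, with Lemma \ref{lem:signal}, give (iii).
\end{proof}

\begin{lemma}\label{lem:drift}
W.o.p., for every time $t$, all but $\tO(1)$ first-layer neurons $j$ are {\em steady at $t$} in the following sense. Let $\theta$ be an iterate no later than $\theta_t$, and let sample $k$ be used $q_k$ times in the steps from $\theta$ to $\theta_t$. Suppose that, for every $k$, the entry $D^1_{jj}(x_k)$ has a constant value $\sigma_k$ in these steps. Then for every $i$,
\begin{equation}\label{eq:drift}
\sqrt m\,\big(z_j^1(x_i;\theta_t)-z_j^1(x_i;\theta)\big)=\gamma\sum_k\sigma_kq_k\,\omega_k\big(y_k\xi_{jk}+O(\Lambda^{-3})\big),
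\end{equation}
where $c|\alpha_k(\theta_0)|\le\omega_k\le C|\alpha_k(\theta_0)|$.
\end{lemma}

\begin{proof}
Let $\epsilon_{jk}(q)$ be the average of $|\delta^1_j(x_k)-\xi_{jk}|$ over the last $q$ uses of sample $k$ before time $t$. By Lemma \ref{lem:motion}(iii) and the triangle inequality, $\|(\epsilon_{jk}(q))_j\|_{(\sqrt m)}=\tO(1)$. So only $\tO(1)$ indices $j$ have $\epsilon_{jk}(q)>\Lambda^{-3}/2$. Discard these indices for every $k$, and for every $q$ that is a power of two or equals $t/\gamma$. There are $O(\Lambda)$ such $q$. The remaining neurons have $\epsilon_{jk}(q)\le\Lambda^{-3}$ for all $k$ and $q$.

One use of sample $k$ changes $\sqrt m\,z_j^1(x_i)$ by $\gamma\alpha_k\langle\bar x_i,\bar x_k\rangle\sigma_k\delta_j^1(x_k)$. Here $\alpha_k$ has the sign $y_k$ and $c\le\langle\bar x_i,\bar x_k\rangle\le2$. Summing over the uses and applying Lemma \ref{lem:motion}(iv) gives \eqref{eq:drift}.
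\end{proof}

\subsection{Rotating pairs of trained neurons}

Fix a layer $\ell$ and a time $t$, and write $z_j=z_j^\ell$. Neuron $j$ is {\em quiet} if, for each $k$, the number $z_j(x_k)$ is nonzero and has the same sign at all iterates up to and including $\theta_t$. An ordered pair $(j,j')$ of distinct neurons is a {\em twin pair} if both are quiet with the same signs. For $\varphi\in\R/2\pi\mathbb Z$ put
\[
z_j^\varphi=z_j\cos\varphi+z_{j'}\sin\varphi,\qquad z_{j'}^\varphi=-z_j\sin\varphi+z_{j'}\cos\varphi .
\]
The {\em arc} $\mathcal I$ of a twin pair is the set of $\varphi$ for which $z_j^\varphi$ and $z_{j'}^\varphi$ still have these signs at all training points and all those iterates. It is a finite intersection of open half-circles, so it is an open arc containing $0$.

\begin{lemma}\label{lem:rotate}
Fix a deterministic set $\mathcal M$ of disjoint ordered pairs in layer $\ell$. Fix a deterministic measurable condition $\mathcal E$ on triples $(z_j,z_{j'},|\mathcal I|)$, where the two functions are taken at time $t$. Let $Z$ be the number of twin pairs in $\mathcal M$ that satisfy $\mathcal E$, and let
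\[
\bar Z=\sum_{\text{twin pairs in }\mathcal M}\frac{\big|\{\varphi\in\mathcal I:\ (z_j^\varphi,z_{j'}^\varphi,|\mathcal I|)\text{ satisfies }\mathcal E\}\big|}{|\mathcal I|}.
\]
Then $\bar Z/2-\Lambda^2\le Z\le2\bar Z+\Lambda^2$ with probability at least $1-2e^{-\Lambda^2}$.
\end{lemma}

\begin{proof}
Fix $\mathcal P\subset\mathcal M$, and let $\mathcal A$ be the set of initializations for which $\mathcal P$ is the set of twin pairs in $\mathcal M$. A point $\varphi$ of the torus $(\R/2\pi\mathbb Z)^{\mathcal P}$ defines an orthogonal matrix $R$ that rotates each pair of $\mathcal P$ by its angle. Let $\theta^\varphi$ be obtained from $\theta$ by
\[
W^\ell\mapsto RW^\ell,\qquad b^\ell\mapsto Rb^\ell,\qquad W^{\ell+1}\mapsto W^{\ell+1}R^\top .
\]
For $\ell=1$ the second map is omitted, and for $\ell=L$ the third is replaced by $a\mapsto Ra$. This action of the torus preserves the law of $\theta_0$.

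Suppose that $\theta_0\in\mathcal A$ and that every angle lies in its arc. Let $\theta$ be an iterate up to $\theta_t$, and compare $\theta^\varphi$ with $\theta$ at a training point. The gate $D^\ell$ is unchanged. It commutes with $R$, because its two entries on each pair agree. Hence $z^\ell$, $h^\ell$, $\delta^\ell$ and $g^\ell$ are multiplied by $R$. The corresponding vectors of all other layers, and $f$, are unchanged. By \eqref{eq:grad}, the step from $\theta^\varphi$ is the image of the step from $\theta$. By induction, the training run started at $\theta_0^\varphi$ is exactly the image of the run started at $\theta_0$, up to time $t$.

It follows that $\theta_0^\varphi\in\mathcal A$, and that its arcs are the old arcs translated by $-\varphi$. The layers below $\ell$ are unchanged, so its pre-activations on each pair are $z_j^\varphi$ and $z_{j'}^\varphi$ at {\em every} input.

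Now let $\theta_0$ be arbitrary. We have shown that $\{\varphi:\theta_0^\varphi\in\mathcal A\}$ is a disjoint union of open boxes, each a product of arcs. On each box $\bar Z$ is constant. Under the uniform measure on the box, $Z$ is a sum of independent indicators with mean $\bar Z$. By Chernoff's bound, the asserted inequalities fail on at most a fraction $2e^{-\Lambda^2}$ of the box. Sum over the boxes and average over $\theta_0$. By invariance, the probability that $\mathcal A$ occurs and the inequalities fail is at most $2e^{-\Lambda^2}\Pr(\mathcal A)$. Summing over $\mathcal P$ finishes the proof.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:few}]
By Lemma \ref{lem:motion}(ii), a neuron that vanishes in $B_r(x)$ has a pre-activation $\tO(r+m^{-2})$ at the net point nearest to $x$. It therefore suffices to prove, w.o.p.\ for each $t$, $\ell$, $x\in X$ and dyadic $\eta\ge1/m$, that
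\begin{equation}\label{eq:window}
\#\{j:|z_j^\ell(x;\theta_t)|\le\eta\}=\tO\big(m\eta+1/\rho(x)\big).
\end{equation}
For all $\eta\ge m^{-1/2}$ this follows from Lemmas \ref{lem:init}(i) and \ref{lem:motion}(i). Let $\eta<m^{-1/2}$.

Suppose that a neuron counted in \eqref{eq:window} is not quiet. By Lemma \ref{lem:motion}(i), its initial pre-activation is $\tO(m^{-1/2})$ both at $x$ and at some $x_k$. Parts (i) and (ii) of Lemma \ref{lem:init} allow $\tO(1/\rho(x))$ such neurons.

Now let $j$ be a quiet neuron counted in \eqref{eq:window}, and let $j'$ be its partner from Lemma \ref{lem:init}(iii). At all iterates, $|z_{j'}|\ge\mu$ and $|z_j|\le2\Lambda$ on $\{x,x_1,\dots,x_n\}$. So $(j,j')$ is a twin pair. Its arc contains $[0,\mu/(4\Lambda)]$. Indeed, for these angles $z_j^\varphi(x_k)$ is a nonnegative combination of two numbers of the correct sign, and in $z_{j'}^\varphi(x_k)$ the term $z_{j'}(x_k)\cos\varphi$ dominates. Thus the pair satisfies the condition
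\[
\mathcal E:\qquad |z_j(x)|\le\eta,\qquad|z_{j'}(x)|\ge\mu,\qquad|\mathcal I|\ge\mu/(4\Lambda).
\]

The ordered pairs $(j,j+s)$ with $1\le s\le\lceil\Lambda^2\rceil$ can be split into $O(\Lambda^2)$ deterministic sets of disjoint pairs. Apply Lemma \ref{lem:rotate} to each set. When a plane vector of length at least $\mu$ is rotated, its first coordinate lies in $[-\eta,\eta]$ for a set of angles of measure at most $2\pi\eta/\mu$. Hence $\bar Z\le C\Lambda m\eta$ for each set. The number of quiet neurons in \eqref{eq:window} is therefore $\tO(m\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Put $\eta=\Lambda^3/m$. Since $n$ is fixed, every segment of length $\Lambda^5/m$ contains a segment of length $2\eta$ at distance at least $2\Lambda\eta$ from the training points. Replace its endpoints by their nearest net points. By Lemma \ref{lem:motion}(ii), it suffices to prove the following w.o.p., for each time $t$ and each $x,x'\in X$ with $\eta\le\|x-x'\|\le3\eta$ and $\min_k\|x-x_k\|\ge\Lambda\eta$. Some first-layer neuron satisfies, at time $t$, the condition
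\[
\mathcal E:\qquad z_j(x)z_j(x')<0,\qquad \min(|z_j(x)|,|z_j(x')|)\ge m^{-3/2}.
\]

Let $x_i$ be a training point nearest to $x$. Choose a unit vector $v$ such that the affine function $\psi(u)=\langle v,u-x\rangle$ satisfies
\[
\psi(x_i)>0,\qquad|\psi(u)|\ge c_1\|u-x\|\quad\text{for }u\in\{x',x_1,\dots,x_n\}.
\]
A random direction, with a suitable sign, shows that this is possible for a constant $c_1=c_1(n,d)\in(0,1)$. Since the training points are distinct, there is a constant $c_2>0$ with $|\psi(x_k)|\ge4c_2$ for all $k\ne i$. Let $c_3>0$ be a constant that is small compared with $c_1$ and $c_2$.

Call a pair $(j,j')=(2p-1,2p)$ {\em suitable} if:
\begin{itemize}
\item the initial coefficients of $z_j$ and $z_{j'}$ are within $c_3$ of those of $\psi+c_2$ and $\psi+2c_2$, respectively;
\item $y_k\xi_{jk}\le-1$ and $y_k\xi_{j'k}\ge1$ for all $k$;
\item both neurons are steady at $t$.
\end{itemize}
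Apply Chernoff's bound first to $W^1$, and then to the $\xi_j$ given $\mathcal F$. With Lemmas \ref{lem:signal} and \ref{lem:drift}, this gives at least $cm$ suitable pairs w.o.p. By Lemma \ref{lem:motion}(i), each is a twin pair with the signs of the numbers $\psi(x_k)$. By \eqref{eq:drift}, at every earlier iterate $\theta$,
\begin{equation}\label{eq:monotone}
z_j(x_i;\theta)\ge z_j(x_i;\theta_t),\qquad z_{j'}(x_i;\theta)\le z_{j'}(x_i;\theta_t).
\end{equation}

Fix a suitable pair and a point $u$ in the middle third of the segment $[x,x']$. Put
\[
\lambda=\frac{z_j(u;\theta_t)}{z_{j'}(u;\theta_t)}=\frac12+O(c_3/c_2)+o(1),\qquad\varphi=-\arctan\lambda .
\]
We claim that $\varphi\in\mathcal I$. The function $z_{j'}^\varphi$ is a positive multiple of $z_{j'}+\lambda z_j$, so it has the correct signs. The function $z_j^\varphi$ is a positive multiple of $\zeta=z_j-\lambda z_{j'}$. At time $t$, $\zeta$ vanishes at $u$, and for small $c_3$ its gradient is within $c_1/8$ of $v/2$. Hence
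\[
\big|\zeta(x_k;\theta_t)-\psi(x_k)/2\big|\le c_1\|x_k-x\|/8+3\eta\le|\psi(x_k)|/4 .
\]
So $\zeta(x_k;\theta_t)$ has the correct sign for every $k$. For $k\ne i$ its absolute value is at least $c_2$, so by Lemma \ref{lem:motion}(i) the sign is correct at all earlier iterates. For $k=i$, \eqref{eq:monotone} gives $\zeta(x_i;\theta)\ge\zeta(x_i;\theta_t)>0$. This proves the claim.

The gradient of $\lambda$ with respect to $u$ is $(w_j-\lambda w_{j'})/z_{j'}(u)$. The component of $w_j-\lambda w_{j'}$ along the segment has constant sign and absolute value at least $c_1/4$. So, as $u$ runs over the middle third, $\varphi$ covers an arc of length at least $c\eta$. For these angles, $z_j^\varphi(x)$ and $z_j^\varphi(x')$ have opposite signs and absolute values at least $c\eta$, so $\mathcal E$ holds. In Lemma \ref{lem:rotate} we therefore have $\bar Z\ge cm\eta=c\Lambda^3$, and so $Z>0$ w.o.p.
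\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pin}]
Given the hidden weights, $f(x_i;\theta_0)$ is a centered Gaussian, and its variance is bounded w.o.p. So with probability $1-o(1)$ we have $|f(x_i;\theta_0)|\le\log\Lambda$ for all $i$, and hence $|\alpha_i(\theta_0)|\ge c/\Lambda$.

Write $u_j=\sqrt m\,z_j^1(x_i)$. Select the neurons that satisfy, at $\theta_0$ and for all $k\ne i$,
\begin{gather*}
\|w_j-e_q\|\le\tfrac1{20d},\qquad|\langle w_j,x_k-x_i\rangle|\ge c_4,\qquad0<u_j\le\Lambda^{-2},\\
-2\le y_i\xi_{ji}\le-1,\qquad\Lambda^{-2}\le y_k\xi_{jk}\le2\Lambda^{-2}.
\end{gather*}
For a small constant $c_4>0$, the first line has probability at least $cm^{-1/2}\Lambda^{-2}$. By Lemma \ref{lem:signal}, the second has probability at least $c\Lambda^{-2(n-1)}$ given $\mathcal F$. By Chernoff's bound and Lemma \ref{lem:drift}, w.o.p.\ for every $t$, at least $c\sqrt m\,\Lambda^{-2n}$ selected neurons are steady at $t$.

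Let $j$ be one of them. By Lemma \ref{lem:motion}(i), its gate entries at the points $x_k$ with $k\ne i$ never change, and $w_j$ moves by $\tO(m^{-1/2})$. By Lemma \ref{lem:motion}(iii), one step changes $u_j$ by $\tO(\gamma)$. Let $\theta$ be the earliest iterate from which its gate entry at $x_i$ is constant up to and including $\theta_t$. Either $\theta=\theta_0$, or the entry has just changed and $u_j(\theta)=\tO(\gamma)$.

Suppose that the entry is $0$. Then $\theta\ne\theta_0$, and every term of \eqref{eq:drift} is nonnegative. So $u_j(\theta)\le u_j(\theta_t)\le0$.

Suppose that the entry is $1$. Each epoch uses each sample once, so $q_k\le q_i+1$ for all $k$. Then \eqref{eq:drift} gives
\[
0<u_j(\theta_t)\le u_j(\theta)-c\gamma q_i/\Lambda+C\gamma\Lambda^{-2}.
\]
If $\theta=\theta_0$, then $\gamma q_i=t\ge t_0$ and the right side is negative for large $m$, which is impossible. So $u_j(\theta)=\tO(\gamma)$.

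In both cases $u_j(\theta_t)=\tO(\gamma)$, as required.
\end{proof}

\subsection{From boundaries to regions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Put $\rho=\rho(B)$. Recall that $H$ hyperplanes cut an open convex set in $\R^d$ into at most $(H+1)^d$ open convex pieces. Cut $B$ by the first-layer hyperplanes and by the coordinate grid of spacing $1/m$. By Proposition \ref{prop:few}, $\tO(mr+1/\rho)$ of these hyperplanes meet $B$. This gives $\tO((mr+1/\rho)^d)$ pieces.

Each piece has diameter at most $\sqrt d/m$. By Proposition \ref{prop:few} again, at most $K=\tO(1/\rho)$ neurons vanish somewhere in it. The second-layer pre-activations are affine on the piece, so they cut it into at most $(K+1)^d$ parts. On each part the third-layer pre-activations are affine, and so on. Each piece therefore contributes at most $(K+1)^{(L-1)d}$ patterns, which proves (a).

(b) Every open cell of the first-layer arrangement that meets $B$ contributes at least one pattern, and different cells contribute different patterns. By Proposition \ref{prop:small}, its intersection with $\Omega$ has diameter at most $\Lambda^5/m$. Since $B$ has volume at least $cr^d$, we obtain $N_t(B)\ge\max\{1,c(mr/\Lambda^5)^d\}$.

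(c) For $r\ge m^{-1/2}$ the claim follows from (b). Otherwise the whole ball of radius $r$ around $x=x_i$ lies in $\Omega$. For each $q\le d-1$, choose one neuron $j_q$ from the set that Proposition \ref{prop:pin} provides for $e_q$. Write the input as $x_i+(u,s)$ with $u\in\R^{d-1}$ and $s\in\R$. The equations $z^1_{j_q}=0$ read
\[
b+u+H(u,s)^\top=0,\qquad b=\big(z^1_{j_q}(x_i)\big)_{q<d},\qquad\|H\|\le1/10 .
\]
For each height $s$ they have a unique solution, and it satisfies $\|u\|\le(10\|b\|+|s|)/9$. If $A$ is large, then $\|b\|\le r/4$. So the solutions form a line that meets every slice of height $|s|\le r/2$ at a point of $B$.

We next count the distinct lines. If the hyperplane of one of these neurons contains a line of unit direction $e$, then $\langle w_j,e\rangle=0$ at time $t$. By Lemma \ref{lem:motion}(i), both $\langle w_j,e\rangle$ and $z_j^1(x_i)$ are then $\tO(m^{-1/2})$ at $\theta_0$. For fixed $e$ this has probability $\tO(1/m)$. By Chernoff's bound and a $1/m$-net of directions, w.o.p.\ it holds for at most $\tO(1)$ neurons, for every $e$. Each line thus arises from $\tO(1)$ choices of $(j_1,\dots,j_{d-1})$. So there are at least $\Lambda^{-C}m^{(d-1)/2}$ distinct lines.

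Choose $\max\{1,\lfloor mr/(2\Lambda^5)\rfloor\}$ heights in $[-r/2,r/2]$ that are more than $\Lambda^5/m$ apart. Avoid the finitely many heights at which two of the lines meet or the slice is itself a first-layer hyperplane. In each slice, the induced arrangement has at least $\Lambda^{-C}m^{(d-1)/2}$ vertices in $B$.

Fix a generic linear functional on the slice. Every vertex is its unique minimum point on the closure of some cell. To see this, take $d-1$ independent hyperplanes through the vertex and the orthant on which the functional exceeds its value at the vertex; any cell adjacent to the vertex inside that orthant will do. Different vertices thus give different cells, and all of them meet $B$. They lie in different cells of the full first-layer arrangement. By Proposition \ref{prop:small}, no such cell meets two of the slices inside $B$. Multiplying the number of slices by the number of vertices proves (c).
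\end{proof}

\begin{rem}
The proof of (a) uses only that $\alpha_k$ is a bounded function of $f(x_k)$. So (a) holds for every loss with bounded derivative. Lemma \ref{lem:rotate} is exact and needs no assumption on the width, the step size or the training time.
\end{rem}

\begin{rem}
Depth enters (b) and (c) through Lemma \ref{lem:signal}. With one hidden layer, $\delta^1_j(x_k)=a_j$ for all $k$, so the signs of the signals cannot be chosen separately. Whether a sample attracts boundaries then depends on the data, as in \cite{williams}.
\end{rem}

\section{Consequences}

We first locate the balls that Zhu, Lin and Tang proposed to search for.

\begin{cor}\label{cor:max}
Fix $0<\beta\le1/2$. With probability $1-o(1)$, the following holds for all times $t\ge t_0$ and all radii $r$ with
\[\Lambda^A\gamma m^{-1/2}\le r\le m^{-1/2-\beta}.\]
If $x\in\Omega$ is at distance more than $m^{-\beta/(3L)}$ from the training set, then
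\[N_t(B_r(x))<\min_{i\le n}N_t(B_r(x_i)).\]
In particular, every maximizer of $x\mapsto N_t(B_r(x))$ lies within $m^{-\beta/(3L)}$ of a training point.
\end{cor}

\begin{proof}
We have $\rho=\rho(B_r(x))\ge\frac12m^{-\beta/(3L)}$. By (a) and (c), the left side divided by the right side is at most
\[
\tO\Big(\rho^{-Ld}\Big(\frac{1+mr}{\sqrt m}\Big)^{d-1}\Big)=\tO\big(m^{\beta d/3-\beta(d-1)}\big).
\]
This tends to $0$ because $d\ge2$.
\end{proof}

Next, the order $m^d$ that Hanin and Rolnick \cite{hr2} found at initialization persists through training.

\begin{cor}\label{cor:global}
With probability $1-o(1)$, at every time $t$, every ball $B=B_r(x)$ with $r\le1$ and $\rho(B)\ge1/\Lambda$ satisfies
\[\Lambda^{-C}(1+mr)^d\le N_t(B)\le\Lambda^C(1+mr)^d .\]
If $L=2$, then also $\Lambda^{-C}m^d\le N_t(\Omega)\le\Lambda^Cm^d$.
\end{cor}

\begin{proof}
Only the last upper bound is not immediate from (a) and (b). Take the balls $B_{m^{-1/2}}(x_k)$. For each dyadic $s\in[m^{-1/2}/2,2]$, cover the points whose distance from the training set lies in $[s,2s]$ by $O(1)$ balls of radius $s/2$ centered at such points. This covers $\Omega$ by $O(\Lambda)$ balls, each with $r\le\rho(B)$. Since $1/\rho\le m\rho$, part (a) with $L=2$ bounds the count in each ball by $\tO((m\rho)^d\rho^{-d})=\tO(m^d)$.
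\end{proof}

By Proposition \ref{prop:small}, at least $\lfloor mr/\Lambda^5\rfloor$ neurons change sign in every ball of radius $r\le1$. So the bound $2^C$ of \cite{zlt} is exponential in $mr/\Lambda^5$, while the true count away from the data is polynomial in $mr$.

\section{Conclusion and Future Works}

We have determined, up to logarithmic factors, the number of linear regions of a trained wide deep network in every ball away from the data. We have also shown that small balls around training points contain polynomially more. In this regime, the balls with the most regions point to the training samples. Our bounds do not distinguish poisoned samples from clean ones.

The results are asymptotic in the width, with the data, the dimension and the training time fixed, so they do not give numerical predictions for the small networks tested in \cite{zlt}. Three questions remain open. First, our upper bound weakens near the data, and we have not proved an upper bound that matches (c). For the same reason, the total count $m^d$ is proved only for two hidden layers. Second, the rotation symmetry is exact in every training regime, but under feature learning a constant fraction of the neurons may fail to be quiet, and these need another argument. Third, we do not know whether the maximizing balls can be found efficiently in high dimension.

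\end{document}
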